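# The Operating Region of Spectral-Submanifold Error Tubes under Strong Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust reduced-order model predictive control (MPC) on a spectral submanifold (SSM) uses an error tube whose stability depends on the Lipschitz constant of the SSM. That constant changes with the discarded modes. We determine where the tube closes as these modes become arbitrarily fast, for a fixed entire nonlinearity and a fixed non-resonant slow spectrum. The threshold is the set $\Omega$ on which the Poincaré linearization series of the slow flow converges. On compact subsets of $\Omega$, the stationary off-manifold radius decays like the inverse of the fast decay rate, uniformly over fast spectra at polynomial distance from resonance. On every operating region that leaves $\Omega$, the error bounds diverge along a sequence of such spectra. This converse holds for almost every slow–fast coupling, provided the slow spectrum is Diophantine and there are at least two fast states. For one slow state, or for generic polynomial slow dynamics with real spectrum, and with a real fast eigenvalue, any prescribed bound is exceeded on a set of time-scale ratios of positive upper density, again for almost every coupling. The set $\Omega$ can be bounded even for a globally contracting plant whose nonlinearity has an arbitrarily small Lipschitz constant.

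## I. INTRODUCTION

High-dimensional plants are controlled in real time through reduced-order models, and their constraints can be guaranteed only if the reduction error is bounded. Alora et al. [1] obtain such a bound by reducing onto an SSM, the smoothest invariant manifold tangent to the slow modes. Their bound on the distance to this manifold obeys a scalar differential equation, which is asymptotically stable when

$$q:=\frac{L_f(1+L_w)}{\sigma}<1. \tag{1}$$

Here $\sigma$ is the slowest discarded decay rate, and $L_f$, $L_w$ are the Lipschitz constants of the nonlinearity and of the SSM.

Time-scale separation is expected to help in (1). However, $L_w$ is assumed rather than estimated in [1], and it depends on $\sigma$. We therefore ask: *on which operating regions does time-scale separation make $q$ small?* Singular perturbation theory suggests every compact part of the basin of attraction, since slow manifolds flatten there [2]. For the SSM this is false, and the correct region is set by the behavior of the slow flow in the complex domain.

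**Statement of Contributions**: We fix an entire nonlinearity and a non-resonant slow spectrum, and vary the fast spectrum.

(i) We identify a region $\Omega$ that depends only on the slow flow. On its compact subsets, $L_w$ and $q$ are $O(1/\sigma)$, uniformly over fast spectra at polynomial distance from resonance (Theorem 1).

(ii) We show that $\Omega$ cannot be enlarged. For a Diophantine slow spectrum, at least two fast states and almost every coupling, every region that leaves $\Omega$ has $\liminf q\ge1$ along a sequence of such fast spectra (Theorem 2). With a nonzero disturbance bound, this makes the controller of [1] infeasible (Corollary 1).

(iii) We show that the failure is not confined to narrow resonance windows. For one slow state, or generic polynomial slow dynamics with real spectrum, we scale a fast block that has a real eigenvalue. For almost every coupling, $q$ then exceeds any level below one on a set of scalings of positive upper density (Theorem 3).

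**Related Work**: The existence theorems for SSMs [3], [4] are local, with a neighborhood that depends on the spectrum. Neighborhoods of uniform size are known in the different limit of vanishing damping [5]. It is also known that the SSM is one of many invariant manifolds tangent to the slow modes, and that it can differ from the one selected by growth conditions [6], [7].

The closest earlier work is that of Kristiansen and Szmolyan [8]. They describe the large excursions of the analytic weak-stable manifold of a planar node as it approaches a saddle-node bifurcation. Related problems are treated in [9] for linear singularly perturbed equations, in [10] for resonances accumulating at a Hopf bifurcation, and in [11] for exactly resonant SSMs. We know of no earlier result that identifies the limiting domain of the SSM for coupled nonlinear systems of arbitrary dimension.

Kaszás and Haller [12] continue SSMs beyond the convergence domain of their Taylor series. Our obstruction concerns the manifold itself, so exact continuation does not remove it. On the control side, Pabon et al. [13] extend the certificate of [1] to manifolds that need not be invariant, with constants computed for a given manifold.

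Our proofs use the classical method of majorants and Zalcman's rescaling argument [14]. The use of potential theory to pass from one divergent example to almost all parameters follows an idea of Ilyashenko and Pérez-Marco [15].

## II. PRELIMINARIES

**Notation**: We write $\|\cdot\|$ for the Euclidean norm and $[F]_k$ for the coefficient of $\xi^k$ in a power series $F$, where $k\in\mathbb N^n$. The upper density of $\Sigma\subset[0,\infty)$ is $\limsup_{R\to\infty}|\Sigma\cap[0,R]|/R$. The lemmas are proved in the Appendix.

### A. System Dynamics

The plant has reduced state $x\in\mathbb R^n$ and fast state $y\in\mathbb R^p$. Its autonomous part is

$$\dot x=A_rx+f_r(x,y),\qquad \dot y=A_ny+f_n(x,y). \tag{2}$$

An input $(B_ru,B_nu)$ and a disturbance of norm at most $\bar d$ enter additively.

**Assumption 1** (Modal Coordinates). *The matrices $A_r$ and $A_n$ are Hurwitz and in real modal form, hence normal. The eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$ of $A_r$ satisfy $k\cdot\lambda\ne\lambda_i$ for all $i$ and $|k|\ge2$.*

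**Assumption 2** (Entire Nonlinearity). *The map $f=(f_r,f_n)$ is real, extends holomorphically to $\mathbb C^{n+p}$, and satisfies $f(0)=0$ and $f'(0)=0$.*

Both assumptions are in force throughout. The second covers polynomials, as well as globally Lipschitz terms such as $1-\cos x$. We set

$$a=\min_i|\operatorname{Re}\lambda_i|,\qquad \ell_k=-\operatorname{Re}(k\cdot\lambda),\qquad \sigma=\min_{\mu\in\operatorname{spec}A_n}|\operatorname{Re}\mu|.$$

Fix an exponent $\tau>n$.

**Definition 1.** *The fast block $A_n$ is admissible if $|k\cdot\lambda-\mu|\ge|\operatorname{Re}\mu|^{-\tau}$ for every $k\in\mathbb N^n$ and every eigenvalue $\mu$ of $A_n$.*

Only $O(j^{n-1})$ indices have $\ell_k\in[j,j+1]$. Hence, for a fixed Hurwitz block $A_0$, the scalings in $[j,j+1]$ that make it inadmissible have measure $O(j^{n-1-\tau})$. All inadmissible scalings together have finite measure.

For admissible $A_n$, there is exactly one germ of an analytic invariant manifold tangent to $\{y=0\}$ at the origin. It is the smoothest such manifold, that is, the SSM [3], [4].

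### B. Problem Statement

Put $g(x)=f_r(x,0)$. Let $\phi^t$ be the flow of the slow system

$$\dot x=A_rx+g(x), \tag{3}$$

and let $\mathcal B$ be the basin of its origin. An *operating region* is a bounded open set $K\ni0$ that is forward invariant under $\phi^t$ and has $\overline K\subset\mathcal B$.

An *SSM graph* over $K$ is a Lipschitz $C^1$ map $w:K\to\mathbb R^p$ that represents the SSM near the origin and satisfies

$$w'(x)\,[A_rx+f_r(x,w(x))]=A_nw(x)+f_n(x,w(x)),\qquad x\in K. \tag{4}$$

Let $L_w$ be its Lipschitz constant. Let $L_f$ be the Lipschitz constant of $f$ on the union of the graph and $K_1:=K\times\{\|y\|\le1\}$. If $f$ is globally Lipschitz, as in [1], all results also hold with its global constant.

The off-manifold and on-manifold radii of [1, Prop. 1] obey

$$\begin{aligned}\dot s&=-(1-q)\sigma s+(1+L_w)\bar d+\|B_nu\|+L_w\|B_ru\|,\\ \dot\delta&=(L_r-a)\delta+L_fs+\bar d,\end{aligned} \tag{5}$$

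where $L_r$ is the Lipschitz constant of the reduced nonlinearity. We need only the autonomous case of their estimate. By (4), the error $\tilde y=y-w(x)$ satisfies

$$\dot{\tilde y}=A_n\tilde y+[-w'(x),\ I]\,\big(f(x,y)-f(x,w(x))\big). \tag{6}$$

Along solutions of (2) in $K_1$, this gives

$$\|\tilde y(t)\|\le e^{-(1-q)\sigma t}\|\tilde y(0)\|. \tag{7}$$

Let $q(K,A_n)$ be the infimum of (1) over SSM graphs, with value $\infty$ if there is none. We study $q(K,A_n)$ as $\sigma\to\infty$, with $A_r$, $f$ and $p$ fixed.

### C. The Koopman Region

Let $\Lambda=\operatorname{diag}(\lambda)$. By Poincaré's linearization theorem, there is a convergent series $P(\xi)=\sum_{|k|\ge1}P_k\xi^k$ with

$$P'(\xi)\Lambda\xi=A_rP(\xi)+g(P(\xi)). \tag{8}$$

It is unique once the eigenvector matrix $P'(0)$ is fixed. We call $\xi$ *real* if $P'(0)\xi\in\mathbb R^n$.

The formula $\Psi(x)=e^{-\Lambda t}P^{-1}(\phi^tx)$, with $t$ large, extends the local inverse of $P$ to $\mathcal B$. The map $\Psi$ is an injective local diffeomorphism into the real points, and $\Psi\circ\phi^t=e^{\Lambda t}\Psi$. Its components are the principal Koopman eigenfunctions [16].

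**Definition 2.** *Let $\mathcal D\subset\mathbb C^n$ be the interior of the set on which the series $P$ converges absolutely. The Koopman region is $\Omega=\Psi^{-1}(\mathcal D)$.*

On $\Omega$ we have $P\circ\Psi=\mathrm{id}$, and the mode expansion $\phi^t(x)=\sum_kP_k\Psi(x)^ke^{(k\cdot\lambda)t}$ converges for all $t\ge0$.

## III. ERROR BOUNDS INSIDE THE KOOPMAN REGION

We parameterize the SSM as $Z=(P,0)+U$, where $U=(U_r,U_n)=\sum_{|k|\ge2}U_k\xi^k$, and require $t\mapsto Z(e^{\Lambda t}\xi)$ to solve (2). With $A=\operatorname{diag}(A_r,A_n)$, this means

$$(k\cdot\lambda-A)U_k=\big(0,[f_n(P,0)]_k\big)+\big[f((P,0)+U)-f(P,0)\big]_k. \tag{9}$$

These equations determine $U$ recursively. For real $f$, uniqueness shows that $U$ is real at real points.

The divisors in (9) can be as small as $\sigma^{-\tau}$. We show that they cost only a vanishing fraction of the radius of convergence. For later use, we let $f$ range over a finite-dimensional real affine space $\mathcal F$ of nonlinearities with the same $g$, and over its complexification $\mathcal F_{\mathbb C}$.

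**Proposition 1.** *Let $Q\subset\mathcal D$ be compact and let $\mathcal R\subset\mathcal F_{\mathbb C}$ be a ball. There are $C$ and $\sigma_0$ such that every admissible $A_n$ with $\sigma\ge\sigma_0$ gives*

$$\sum_k\|U_k\|\,|\xi^k|\le C/\sigma,\qquad \xi\in Q,\ f\in\mathcal R.$$

*The sum $U$ is holomorphic in $(\xi,f)$.*

*Proof.* By a finite covering, we may assume that $Q$ lies in an open polydisc of polyradius $\rho\in\mathcal D$. Let $\mathcal A$ be the Banach algebra of series with norm $\|V\|_\rho=\sum|V_k|\rho^k$.

**Part I. Majorants:** Let $f_\alpha$ be the Taylor coefficients of $f$. Define

$$\hat f(v)=\sum_{m\ge2}v^m\sup_{f\in\mathcal R}\sum_{|\alpha|=m}\|f_\alpha\|,\qquad \hat P=\sum\|P_k\|\xi^k,\qquad \hat U=\sum\|U_k\|\xi^k.$$

The function $\hat f$ is entire. The two terms on the right of (9) are majorized by $\hat f(\hat P)$ and $\hat F(\hat U)$, where

$$\hat F(V)=\hat f(\hat P+V)-\hat f(\hat P).$$

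By Assumption 1, there is $c\in(0,1]$ such that $|k\cdot\lambda-\lambda_i|\ge\omega_k:=c\sqrt{\ell_k}$ for all $i$ and $|k|\ge2$. Put

$$d_k=\operatorname{dist}(k\cdot\lambda,\operatorname{spec}A_n),\qquad M_k=\max\{1,\omega_k/d_k\}.$$

Normality gives $\|(k\cdot\lambda-A)^{-1}\|\le M_k/\omega_k$. We also have $1/d_k\le C_1M_k\ell_k/\sigma$ for a constant $C_1$. For $\ell_k\le\sigma/2$ this follows from $d_k\ge\sigma/2$, and otherwise from $1/d_k\le M_k/\omega_k$. Hence

$$\|U_k\|\le M_k\left(\frac{G_k}{\sigma}+\frac{[\hat F(\hat U)]_k}{\omega_k}\right),\qquad G_k:=C_1\ell_k[\hat f(\hat P)]_k. \tag{10}$$

The series $G$ belongs to $\mathcal A$, because $\hat P$ converges on a slightly larger polydisc.

**Part II. Comparison equation:** Let $\mathcal E$ divide the $k$-th coefficient by $\omega_k$. In the closed subspace of $\mathcal A$ formed by series of order at least two, consider

$$V=\sigma^{-1}G+\mathcal E\hat F(V). \tag{11}$$

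Its linearization at $(\sigma^{-1},V)=(0,0)$ is $I-\mathcal E\hat f'(\hat P)$. The operator $\mathcal E$ is compact, since $\omega_k\to\infty$. The linearization is injective, since multiplication by $\hat f'(\hat P)$ raises the order of a series. It is therefore invertible by the Fredholm alternative.

The implicit function theorem now gives a solution with $\|V\|_\rho\le C/\sigma$ for large $\sigma$. Its coefficients are nonnegative, by recursion in (11).

**Part III. Small divisors:** Place $k$ in layer $j$ if $\ell_k\in[ja,(j+1)a)$. Let $\theta_j$ be the maximum of $\ell_k^{-1}\log M_k$ over that layer, or zero if the layer is empty.

Suppose $M_k>1$. Let $\mu$ be the fast eigenvalue nearest to $k\cdot\lambda$, and let $\beta=|\operatorname{Re}\mu|\ge\sigma$. Then $|\ell_k-\beta|<\sqrt{\ell_k}$. For large $\sigma$, this implies $|\ell_k-\beta|\le2\sqrt\beta$ and, by admissibility, $M_k\le\beta^{\tau+1}$.

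Each fast eigenvalue therefore affects $O(\sqrt\beta)$ layers and contributes $O(\beta^{-1}\log\beta)$ to each. Thus

$$\chi:=\sum_j\theta_j=O\big(p\,\sigma^{-1/2}\log\sigma\big).$$

Let $\chi_j=\sum_{i\le j}\theta_i$. We claim that $\|U_k\|\le e^{\chi_j\ell_k}V_k$ in layer $j$, and argue by induction on $j$.

Consider a monomial of $[\hat F(\hat U)]_k$. Since $\hat f$ starts at degree two, each factor $\|U_{k'}\|$ in it has $\ell_{k'}\le\ell_k-a$, and so belongs to an earlier layer. The values $\ell_{k'}$ of these factors add up to at most $\ell_k$. The induction hypothesis therefore gives

$$[\hat F(\hat U)]_k\le e^{\chi_{j-1}\ell_k}[\hat F(V)]_k.$$

Since $M_k\le e^{\theta_j\ell_k}$, the claim follows from (10) and (11).

We conclude that $\sum\|U_k\|\rho^ke^{-\chi\ell_k}\le C/\sigma$. As $\chi\to0$, the polydisc with radii $\rho_ie^{\chi\operatorname{Re}\lambda_i}$ eventually contains a neighborhood of $Q$. Each $U_k$ is polynomial in $f$ and the convergence is locally uniform, so $U$ is holomorphic. ∎

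**Theorem 1.** *Let $K$ be an operating region with $\overline K\subset\Omega$. There are $C$ and $\sigma_0$ such that, for every admissible $A_n$ with $\sigma\ge\sigma_0$, an SSM graph over $K$ exists and*

$$L_w\le C/\sigma,\qquad q(K,A_n)\le C/\sigma,\qquad \limsup_{t\to\infty}s(t)\le C(\bar d+\|u\|_\infty)/\sigma.$$

*Proof.* By Proposition 1 and the Cauchy estimates, $\Theta=U\circ\Psi$ is $O(1/\sigma)$ in $C^1$ on a fixed neighborhood of $\overline K$. There we have $Z(\Psi(x))=(x+\Theta_r(x),\Theta_n(x))$.

Multiply $\Theta$ by a fixed cutoff that equals one near $\overline K$. For large $\sigma$, the map $\mathrm{id}+\Theta_r$ is then a diffeomorphism of $\mathbb R^n$, and its inverse sends $K$ into the interior of the set where the cutoff equals one. Hence

$$w=\Theta_n\circ(\mathrm{id}+\Theta_r)^{-1}$$

satisfies (4) on $K$ and has $L_w=O(1/\sigma)$. It is analytic near the origin and tangent to $\{y=0\}$, so it is an SSM graph. It lies in $K_1$, so $L_f=O(1)$. The remaining bounds follow from (1) and (5). ∎

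## IV. FAILURE OUTSIDE THE KOOPMAN REGION

Some couplings must be excluded from a converse. If $f_n(x,0)\equiv0$, for example, the SSM is $\{y=0\}$ everywhere.

**Definition 3.** *A coupling family is a finite-dimensional affine space $\mathcal F$ of nonlinearities that satisfy Assumption 2 and $f_r(\cdot,0)=g$, and that contains the cascades*

$$f^{(i)}(x,y)=\big(g(x),\,g_i(x)e_1\big),\qquad i=1,\dots,n.$$

*Here $e_1$ is the first basis vector of $\mathbb R^p$. "Almost every" refers to Lebesgue measure on $\mathcal F$, or to the point mass if $\mathcal F$ is a point.*

If $g$ is a polynomial of degree at most $D$, all such nonlinearities of degree at most $D$ form a coupling family. Any given $f$ belongs to a coupling family, namely the affine hull of $f$ and the cascades. If $f$ is globally Lipschitz, so is every member of that hull.

We first express the off-manifold error of a cascade through a Laplace transform of the slow trajectory. We then transfer lower bounds from the cascade to almost every coupled plant.

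### A. Reduction to a Cascade

Call $x_1\in\mathcal B\setminus\overline\Omega$ a *test point* if no component of $\Psi(x_1)$ vanishes.

**Lemma 1.** *Some countable set of test points meets every operating region $K\not\subset\Omega$. For each test point, the number*

$$T:=\limsup_{|k|\to\infty}\ell_k^{-1}\log\|P_k\Psi(x_1)^k\|$$

*lies in $(0,\infty)$. For $t>T$ we have $\phi^t(x_1)\in\Omega$, and the series*

$$\gamma_i(t):=g_i(\phi^tx_1)=\sum_kc_{i,k}e^{(k\cdot\lambda)t},\qquad c_{i,k}=[g_i\circ P]_k\Psi(x_1)^k,$$

*converge absolutely. For some $i$, $\limsup\ell_k^{-1}\log|c_{i,k}|=T$.*

Fix a test point. For any $t_0>T$, the formula

$$\Phi_i(z)=\int_0^{t_0}e^{zt}\gamma_i(t)\,dt-e^{zt_0}\sum_k\frac{c_{i,k}e^{(k\cdot\lambda)t_0}}{z+k\cdot\lambda} \tag{12}$$

is the meromorphic continuation of $\int_0^\infty e^{zt}\gamma_i(t)\,dt$. In particular, it does not depend on $t_0$.

**Lemma 2.** *Let $\epsilon>0$ and $t_0=T+\epsilon$, and let $\mathcal R\subset\mathcal F_{\mathbb C}$ be a ball centered at $f^{(i)}$. For every admissible $A_n$ with $\sigma$ large, there is a holomorphic map $\Delta:\mathcal R\to\mathbb C^p$ with $\|\Delta\|\le1$. It is jointly Borel in $(f,A_n)$ and has the following properties.*

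*(a) Fix a real $f\in\mathcal R$, an operating region $K\ni x_1$ and $\eta\in(0,\frac12)$. For all sufficiently large $\sigma$, the inequality $q(K,A_n)<1-2\eta$ implies $\|\Delta(f)\|\le e^{-\eta T\sigma}$.*

*(b) If the first block of $A_n$ has eigenvalue $-z$, then $\|\Delta(f^{(i)})\|=e^{-t_0\operatorname{Re}z}|\Phi_i(z)|$.*

The vector $\Delta$ is the off-manifold error at time $t_0$ of the solution that starts at $(x_1,0)$. At that time the solution has just entered $\Omega$, where Proposition 1 controls the SSM.

**Lemma 3.** *Let $\Delta$ be holomorphic with $\|\Delta\|\le1$ on the complex ball of radius $2R$ about $f^{(i)}$. Let $\mathsf m$ be normalized Lebesgue measure on the concentric real ball of radius $R$. Then*

$$\int-\log\|\Delta\|\,d\mathsf m\le-C_0\log\|\Delta(f^{(i)})\|,$$

*where $C_0$ depends only on $\dim\mathcal F$.*

Let $S_\epsilon(A_n)$ be the set of $f$ in this real ball with $\|\Delta(f)\|\le e^{-\eta T\sigma}$. Lemma 2(b), Lemma 3 and Markov's inequality give

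$$|\Phi_i(z)|\ge e^{(T-\epsilon)\operatorname{Re}z}\quad\Longrightarrow\quad \mathsf m\big(S_\epsilon(A_n)\big)\le\frac{2C_0\epsilon}{\eta T}\cdot\frac{\operatorname{Re}z}{\sigma}. \tag{13}$$

### B. Sharpness of the Region

**Theorem 2.** *Let $p\ge2$. Suppose that $|m\cdot\lambda|\ge c_0\|m\|^{-\nu}$ for all nonzero $m\in\mathbb Z^n$, where $c_0>0$ and $0\le\nu<\tau$. Then almost every $f$ in any coupling family has the following property. For every operating region $K\not\subset\Omega$, there are admissible blocks $A_n^{(j)}$ with $\sigma_j\to\infty$ and*

$$\liminf_{j\to\infty}q(K,A_n^{(j)})\ge1.$$

The Diophantine condition holds with $\nu=n$ for almost every slow spectrum. For one real mode or one oscillatory pair, it always holds with $\nu=0$.

*Proof.* **Part I. Choice of fast blocks:** Fix a test point, and take $i$ from the last statement of Lemma 1. Choose indices $k=k_j$ with $\ell_k\to\infty$ and $|c_{i,k}|=e^{(T+o(1))\ell_k}$.

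If $|(k'-k)\cdot\lambda|\le1$, then $\|k'-k\|=O(\ell_k)$. Hence all other points $k'\cdot\lambda$ are at distance at least $2r_k$ from $k\cdot\lambda$, where $r_k=c_1\ell_k^{-\nu}\le\frac12$ for some $c_1>0$.

By (12), $\Phi_i$ has residue $-c_{i,k}$ at $-k\cdot\lambda$. The residue theorem therefore gives a point $z_j$ with

$$|z_j+k\cdot\lambda|=r_k,\qquad |\Phi_i(z_j)|\ge|c_{i,k}|.$$

Put $\sigma_j=\operatorname{Re}z_j=\ell_k+O(1)$, and give $A_n^{(j)}$ a first $2\times2$ block with eigenvalues $-z_j$ and $-\bar z_j$. The set $\{k'\cdot\lambda\}$ is closed under conjugation. Both eigenvalues are thus at distance at least $r_k$ from it, and $r_k\ge\sigma_j^{-\tau}$ for large $j$.

Choose the remaining eigenvalues admissibly in $[-\sigma_j-1,-\sigma_j]$. This is possible by the count following Definition 1.

**Part II. Almost every coupling:** Fix $R$ and $\eta$. Let $\mathcal N$ be the set of $f$ in the real ball for which some $K\ni x_1$ has $q(K,A_n^{(j)})<1-2\eta$ for all large $j$. By Lemma 2(a),

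$$\mathcal N\subset\liminf_jS_\epsilon(A_n^{(j)})\qquad\text{for every }\epsilon>0.$$

The hypothesis of (13) holds for large $j$. By Fatou's lemma, the right-hand set has measure at most $2C_0\epsilon/(\eta T)$. Since $\mathcal N$ does not depend on $\epsilon$, it is null.

Discard these null sets for all integer $R$, rational $\eta$ and the countably many test points of Lemma 1. Every remaining $f$ has $\limsup_jq(K,A_n^{(j)})\ge1$ whenever $K$ contains the corresponding test point. Passing to a subsequence finishes the proof. ∎

Along these sequences, either SSM graphs cease to exist or $L_w\to\infty$. Indeed, a bounded $L_w$ would bound the graph and hence $L_f$, which would force $q\to0$.

### C. Scaling a Fixed Fast Block

For real slow spectra, we can prescribe the fast block up to a scalar.

**Assumption 3.** *Either $n=1$, or both of the following hold. The $\lambda_i$ are real and rationally independent. The map $g$ is a polynomial of degree $D\ge2$ whose leading homogeneous part has no zero in $\mathbb C^n\setminus\{0\}$.*

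The condition on $g$ is the nonvanishing of a resultant, so it holds for generic coefficients.

**Lemma 4.** *Under Assumption 3, for each test point there is an $i$ such that $\gamma_i$ has no holomorphic extension to any half-plane $\operatorname{Re}t>b$ with $b<T$.*

**Lemma 5.** *Let the $\lambda_i$ be real and let $0<b<T$. If $|\Phi_i(v)|\le e^{bv}$ for all $v>0$ outside a set of density zero, then $\gamma_i$ extends holomorphically to $\operatorname{Re}t>b$.*

**Theorem 3.** *Let Assumption 3 hold. Let $A_0$ be a fast block with slowest decay rate one, whose first block is a real eigenvalue $-\beta$. Then almost every $f$ in any coupling family has the following property. For every operating region $K\not\subset\Omega$ and every $q_0<1$, there is a set of $\sigma$ of positive upper density on which $\sigma A_0$ is admissible and*

$$q(K,\sigma A_0)\ge q_0.$$

*Proof.* Fix a test point, take $i$ from Lemma 4, and fix $R$, $\eta$ and $\epsilon\in(0,T)$. Let $\Sigma$ be the set of admissible $\sigma$, large enough for Lemma 2, with $|\Phi_i(\beta\sigma)|\ge e^{(T-\epsilon)\beta\sigma}$.

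Inadmissible values have finite measure, so Lemmas 4 and 5 show that $\Sigma$ has positive upper density. Choose $c>0$ and $R_j\to\infty$ with $|\Sigma\cap[0,R_j]|\ge cR_j$.

Let $\pi_j(f)$ be the fraction of $\sigma\in\Sigma\cap[0,R_j]$ for which $f\in S_\epsilon(\sigma A_0)$. By (13) and Tonelli's theorem,

$$\int\pi_j\,d\mathsf m\le\frac{2C_0\beta\epsilon}{\eta T}.$$

By Fatou's lemma, the same number bounds the measure of $\mathcal N_\epsilon=\{f:\pi_j(f)\to1\}$.

If $f\notin\mathcal N_\epsilon$, the set $\{\sigma\in\Sigma:f\notin S_\epsilon(\sigma A_0)\}$ has positive upper density. By Lemma 2(a), for each $K\ni x_1$, all its large elements satisfy $q(K,\sigma A_0)\ge1-2\eta$.

The intersection of the $\mathcal N_\epsilon$ along a sequence $\epsilon\to0$ is null. A countable union over $R$, $\eta$ and test points completes the proof. ∎

### D. Consequence for the Controller

The MPC problem of [1] has an output matrix $\mathbf C$, a horizon $T_f>0$ and a compact output constraint set $\mathcal Y=\{h_j\le0\text{ for all }j\}$. Along the horizon, it imposes

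$$h_j(\hat o)+L_{h_j}L_{\mathbf Cw}\,\delta+L_{h_j}\|\mathbf C\|\,s\le0. \tag{14}$$

Here $\hat o$ is the predicted output, $L_{h_j}>0$ is a Lipschitz constant of $h_j$, and $L_{\mathbf Cw}$ is that of $x\mapsto\mathbf C(x,w(x))$.

**Corollary 1.** *Suppose that $\bar d>0$ and that $\mathbf C$ does not vanish on $\{y=0\}$. There are $q_0<1$ and $\sigma_0$ such that (14) is infeasible from every initial condition whenever $q\ge q_0$ and $\sigma\ge\sigma_0$. In particular, this applies to all large members of the sequences in Theorem 2 and of the sets in Theorem 3.*

*Proof.* Feasibility implies $\hat o\in\mathcal Y$, so $h_j(\hat o)$ is bounded below. Since $w'(0)=0$, the constant $L_{\mathbf Cw}$ has a positive lower bound. Thus (14) bounds $\delta$ independently of $A_n$.

On the other hand, if $q\ge q_0$, then (5) gives

$$L_fs(t)\ge\frac{q_0\bar d}{1-q_0}\left(1-e^{-(1-q_0)\sigma t}\right),\qquad \dot\delta\ge-a\delta+L_fs.$$

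Taking first $q_0$ close to one and then $\sigma$ large makes $\delta(T_f)$ exceed that bound. ∎

## V. DISCUSSION

### A. Cause of the Failure

The guarantees of [1] are conditional on $L_w$ and on initial feasibility, and our results do not contradict them. They show where these conditions can be expected to hold.

Sharper Lipschitz estimates would not restore the fast decay rate. The proof of Lemma 2(a) excludes any estimate $\|\tilde y(t)\|\le e^{o(\sigma)}e^{-c\sigma t}$, with $c>0$, for the solution starting at $(x_1,0)$.

The cause is the selection of the manifold by smoothness at the origin. For globally Lipschitz $f$ and large $\sigma$, the classical Lyapunov–Perron construction gives a global invariant $C^1$ graph with Lipschitz constant $O(1/\sigma)$ [17]. The derivation of (5) uses only invariance and Lipschitz bounds, so this graph has $q=O(1/\sigma)$ on every region. It is therefore the better choice for operation beyond $\Omega$. Our lower bounds concern the exact SSM and do not apply to manifolds fitted to decay data.

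### B. Limitations

The results are asymptotic in $\sigma$, with constants that depend on $f$ and $p$. They leave open the borderline case in which $K\subset\Omega$ but $\overline K$ meets $\partial\Omega$. For general oscillatory slow spectra, we prove failure only along a sequence of fast blocks. We do not know whether the density in Theorem 3 is always one.

## VI. EXAMPLES

### A. A Closed-Form Threshold

Consider

$$\dot x=-x+x^2,\qquad \dot y=-\sigma y+x^2.$$

Here $\Psi(x)=x/(1-x)$ and $P(\xi)=\xi/(1+\xi)$. Thus $\mathcal B=(-\infty,1)$, while $\Omega=(-\infty,\frac12)$.

For $0<x<1$ and $\xi=\Psi(x)$, the function

$$h(x)=\int_1^\infty P(\xi v)^2v^{-\sigma-1}\,dv\in[0,1/\sigma]$$

is an invariant graph. For $0<\sigma<2$, the analytic invariant graph is $w(x)=-\int_0^1P(\xi v)^2v^{-\sigma-1}dv$. Their difference is a beta integral. Analytic continuation in $\sigma$ gives, for all noninteger $\sigma>1$,

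$$w(x)=h(x)+\frac{\pi(\sigma-1)}{\sin\pi\sigma}\left(\frac{x}{1-x}\right)^{\sigma}. \tag{15}$$

At $\sigma=50.5$, midway between two resonances, the last term is about $2\times10^{-7}$ at $x=0.4$ and about $10^{11}$ at $x=0.6$. Beyond $x=\frac12$, it diverges along all noninteger $\sigma\to\infty$.

The same formula, with $x=|z|^2$, describes the SSM of the oscillator

$$\dot z=(-\tfrac12+i\omega)z+\tfrac12|z|^2z,\qquad \dot y=-\sigma y+|z|^4.$$

### B. An Arbitrarily Weak Nonlinearity

Let $g(x)=\varepsilon(1-\cos x)$ with $0<\varepsilon<1/\sqrt2$, and consider

$$\dot x=-x+g(x),\qquad \dot y=-\sigma y+g(x).$$

The global Lipschitz constant of $f$ is $\sqrt2\,\varepsilon$, so the plant is globally contracting for $\sigma\ge1$. The slow flow is complete and $\mathcal B=\mathbb R$, so $\Psi$ is a homeomorphism of $\mathbb R$.

The series $P$ is not entire. Otherwise, $t\mapsto P(e^{-t})$ would be a nonconstant entire solution of (3), and would omit every complex zero of $-x+g(x)$. There are infinitely many such zeros by Hadamard's factorization theorem. This contradicts Picard's theorem.

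Hence $\Omega$ is a bounded interval. The single point $\{f\}$ is a coupling family, so Theorem 3 applies to this particular plant, however small $\varepsilon$ is.

## VII. CONCLUSION

For entire nonlinearities and non-resonant slow spectra, admissible time-scale separation closes the off-manifold tube on compact subsets of the Koopman region. Under the hypotheses of Theorem 2 or Theorem 3, it fails to do so on any operating region that leaves this set, for almost every coupling. The region depends only on the slow dynamics, so it can be studied without knowing the discarded spectrum.

## VIII. APPENDIX

*Proof of Lemma 1.* The set $\mathcal D$ is a union of polydiscs centered at zero. For $t>0$, the map $e^{\Lambda t}$ strictly shrinks each nonzero coordinate. Hence $e^{\Lambda t}\overline{\mathcal D}\subset\mathcal D$, and so $\phi^t(\overline\Omega\cap\mathcal B)\subset\Omega$.

If $x\in K\setminus\Omega$, it follows that $\phi^{-t}x\in K\setminus\overline\Omega$ for small $t>0$. Test points are dense in $\mathcal B\setminus\overline\Omega$, because $\Psi$ is a local diffeomorphism. Any countable dense set of them therefore meets $K$.

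Local convergence of $P$ gives $T<\infty$. The number of indices with $\ell_k\le j$ grows polynomially, so $P$ converges absolutely at $e^{\Lambda t}\Psi(x_1)$ for every $t>T$. All coordinates of these points are nonzero and decrease strictly in modulus, so the points lie in $\mathcal D$. Since $\phi^tx_1\notin\Omega$ for small $t>0$, we get $T>0$.

The function $g_i\circ P$ is holomorphic on $\mathcal D$, so its series converges absolutely there. Finally, (8) gives $[g\circ P]_k=(k\cdot\lambda-A_r)P_k$. This matrix and its inverse are polynomially bounded in $|k|$, which proves the last statement. ∎

*Proof of Lemma 2.* For $f\in\mathcal R$, solve (2) from $(x_1,0)$. Suppose the solution stays in a fixed bounded complex neighborhood of the slow trajectory. Then $\|e^{A_nt}\|\le e^{-\sigma t}$ gives $y=O(1/\sigma)$, and Gronwall's inequality gives $x(t)=\phi^tx_1+O(1/\sigma)$ on $[0,t_0]$. For large $\sigma$, the solution therefore stays in that neighborhood on all of $[0,t_0]$. It is holomorphic in $f$.

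Let $\xi_0=\Psi(\phi^{t_0}x_1)\in\mathcal D$. The map $P$ is biholomorphic near $\xi_0$, and $U=O(1/\sigma)$ there by Proposition 1. Hence the equation

$$P(\xi)+U_r(\xi)=x(t_0)$$

has a unique solution $\xi(f)$ near $\xi_0$. It is holomorphic in $f$, is real for real $f$, and equals $\xi_0+O(1/\sigma)$. Set

$$\Delta(f)=y(t_0)-U_n(\xi(f)).$$

This map is holomorphic, is $O(1/\sigma)$, and is jointly Borel by construction.

(a) The forward slow orbit of $x_1$, together with the origin, is a compact subset of $K$. For large $\sigma$, the solution above therefore lies in $K_1$ on $[0,t_0]$. So does the solution $t\mapsto Z(e^{\Lambda t}\xi(f))$, for all $t\ge0$.

Let $w$ be an SSM graph with $L_f(1+L_w)<(1-2\eta)\sigma$. Along the second solution, $\tilde y$ vanishes for large $t$, because $w$ represents the SSM near the origin. By (6) and Gronwall's inequality in backward time, $\tilde y$ also vanishes at $t=0$. Thus $w(x(t_0))=U_n(\xi(f))$, and $\Delta(f)=\tilde y(t_0)$ along the first solution. Now (7) gives

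$$\|\Delta(f)\|\le e^{-2\eta T\sigma}\|w(x_1)\|\le e^{-2\eta T\sigma}\,\sigma\|x_1\|/L_f.$$

The existence of a test point forces $g\not\equiv0$. Hence $L_f$ is at least the positive Lipschitz constant of $g$ on $K$, and (a) follows.

(b) For the cascade, $U_r=0$, $x(t)=\phi^tx_1$ and $\xi(f^{(i)})=\xi_0$. Only the first fast block is excited. In its real or complex coordinate, it obeys $\dot y=-zy+\gamma_i(t)$. By (9),

$$U_n(\xi_0)=\sum_k\frac{c_{i,k}e^{(k\cdot\lambda)t_0}}{z+k\cdot\lambda}.$$

Comparison with (12) gives $\Delta=e^{-zt_0}\Phi_i(z)$ in that coordinate. ∎

*Proof of Lemma 3.* On each complex line through the center, $-\log\|\Delta\|$ is nonnegative and superharmonic. By polar coordinates, it suffices to prove

$$\int_{-1/2}^{1/2}v(\theta)\,d\theta\le Cv(0)$$

for nonnegative superharmonic functions $v$ on the unit disc.

By the Riesz decomposition, $v$ is a nonnegative harmonic function plus a Green potential. Harnack's inequality handles the harmonic part. It also handles each Green function whose pole has modulus at least $3/4$. For the remaining poles, the integral of the Green function is uniformly bounded, while its value at zero is at least $\log(4/3)$. Integrating over the poles proves the inequality. ∎

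*Proof of Lemma 4.* Suppose the statement fails. Then all $\gamma_i$ extend to a common half-plane $\operatorname{Re}t>b$ with $0<b<T$. Solving the linear equation $\dot x=A_rx+\gamma(t)$ extends $x(t)=\phi^tx_1$ to that half-plane. The extension solves (3) by the identity theorem.

Fix $b'\in(b,T)$. We claim that $x$ is bounded on the strip $b'\le\operatorname{Re}t\le T+1$. For $n=1$, this holds because $x$ has period $2\pi i/a$.

In the polynomial case, suppose that $x$ is unbounded on the strip. Translation gives solutions $x_j$ on a fixed disc $|t|\le r$ with $\|x_j(0)\|\to\infty$. Let $t_j$ maximize $(r-|t|)\|x_j(t)\|^{D-1}$, let $R_j$ be the maximum, and let $m_j=\|x_j(t_j)\|$. Both $R_j$ and $m_j$ tend to infinity. The functions

$$X_j(\zeta)=m_j^{-1}x_j\big(t_j+m_j^{1-D}\zeta\big),\qquad |\zeta|\le R_j/2,$$

satisfy $\|X_j(0)\|=1$ and $\|X_j\|^{D-1}\le2$. By Montel's theorem, a subsequence converges to a bounded entire solution of the leading homogeneous equation. By Liouville's theorem, this solution is a nonzero equilibrium, contrary to Assumption 3. This proves the claim.

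The exponents $\ell_k$ are distinct, so for $c=T+1$ we have

$$P_k\Psi(x_1)^k=\lim_{Y\to\infty}\frac1{2Y}\int_{-Y}^{Y}x(c+iv)\,e^{\ell_k(c+iv)}\,dv.$$

Cauchy's theorem and boundedness on the strip allow us to replace $c$ by $b'$. Then $\|P_k\Psi(x_1)^k\|\le Ce^{b'\ell_k}$, which contradicts the definition of $T$. ∎

*Proof of Lemma 5.* We drop the index $i$ and fix $t_0>T$. The coefficients $c_k$ are real. Splitting them by sign, write

$$\sum_k\frac{c_ke^{-\ell_kt_0}}{\ell_k-z}=Y_+(z)-Y_-(z),$$

where $Y_\pm$ have nonnegative numerators. Both functions have nonnegative imaginary part in the upper half-plane. There, the function $N=(Y_++i)(Y_-+i)$ satisfies $|N|\ge\max\{1,|Y_+|,|Y_-|\}$.

By (12), for some $C\ge1$ the meromorphic function

$$H(z)=\frac{e^{-t_0z}\Phi(z)}{CN(z)}$$

is bounded by one in the open first quadrant. It therefore has no poles in the closed quadrant. Outside a set $\Sigma$ of density zero, it satisfies $\log|H(v)|\le-(t_0-b)v$ for $v>0$.

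On the positive real axis, the Poisson kernel of the quadrant is

$$\Pi(z,v)=\frac{2v\operatorname{Im}(z^2)}{\pi|v^2-z^2|^2},\qquad\text{and}\qquad \int_0^\infty v\,\Pi(z,v)\,dv=\operatorname{Re}z.$$

On a ray $\arg z=\vartheta\in(0,\pi/2)$, we have $v\Pi(z,v)\le C_\vartheta|z|^2/(v^2+|z|^2)$. Since $\Sigma$ has density zero, $\int_\Sigma v\Pi\,dv=o(|z|)$. The Poisson inequality for $\log|H|\le0$ now gives

$$\log|H(z)|\le-(t_0-b)\operatorname{Re}z+o(|z|).$$

The function $N$ is bounded on the ray, because $|\ell_k-z|\ge a\sin\vartheta$. Using also $\Phi(\bar z)=\overline{\Phi(z)}$, we obtain

$$|\Phi(z)|\le e^{b\operatorname{Re}z+o(|z|)},\qquad \arg z=\pm\vartheta. \tag{16}$$

Let $\Gamma$ be the boundary of the sector $|\arg z|<\vartheta$, oriented clockwise. For real $t>t_0$, we have

$$\gamma(t)=\frac1{2\pi i}\int_\Gamma e^{-zt}\Phi(z)\,dz.$$

Indeed, the entire term in (12) contributes zero by Cauchy's theorem. The series can be integrated termwise, and its $k$-th term contributes $c_ke^{-\ell_kt}$.

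By (16), the integral is holomorphic for $|\arg(t-b)|<\pi/2-\vartheta$. Letting $\vartheta\to0$ extends $\gamma$ to $\operatorname{Re}t>b$. ∎

## REFERENCES

[1] J. I. Alora, L. A. Pabon, J. Köhler, M. Cenedese, E. Schmerling, M. N. Zeilinger, G. Haller, and M. Pavone, "Robust nonlinear reduced-order model predictive control," arXiv:2309.05746, 2023.

[2] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

[3] X. Cabré, E. Fontich, and R. de la Llave, "The parameterization method for invariant manifolds I," *Indiana Univ. Math. J.*, vol. 52, 2003.

[4] G. Haller and S. Ponsioen, "Nonlinear normal modes and spectral submanifolds: Existence, uniqueness and use in model reduction," *Nonlinear Dynamics*, vol. 86, 2016.

[5] R. de la Llave and F. Kogelbauer, "Global persistence of Lyapunov subcenter manifolds as spectral submanifolds under dissipative perturbations," *SIAM J. Appl. Dyn. Syst.*, vol. 18, 2019.

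[6] R. de la Llave, "Invariant manifolds associated to nonresonant spectral subspaces," *J. Stat. Phys.*, vol. 87, 1997.

[7] G. Haller, B. Kaszás, A. Liu, and J. Axås, "Nonlinear model reduction to fractional and mixed-mode spectral submanifolds," arXiv:2305.15796, 2023.

[8] K. U. Kristiansen and P. Szmolyan, "Analytic weak-stable manifolds in unfoldings of saddle-nodes," *Nonlinearity*, vol. 38, 025019, 2025.

[9] W. Balser and V. Kostov, "Singular perturbation of linear systems with a regular singularity," *J. Dyn. Control Syst.*, vol. 8, 2002.

[10] J. King, B. Kaszás, G. Buza, W. Jussiau, and G. Haller, "Parametric spectral submanifolds across Hopf bifurcations with applications to fluid dynamics," arXiv:2603.19079, 2026.

[11] F. Kogelbauer and R. de la Llave, "Existence and regularity of stable resonant spectral submanifolds and linearization maps," arXiv:2609.18236, 2026.

[12] B. Kaszás and G. Haller, "Globalizing manifold-based reduced models for equations and data," arXiv:2505.05876, 2025.

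[13] L. Pabon, J. Köhler, R. Kasichainula, and M. Pavone, "Full-order safety for nonlinear reduced-order MPC," arXiv:2610.19250, 2026.

[14] L. Zalcman, "A heuristic principle in complex function theory," *Amer. Math. Monthly*, vol. 82, 1975.

[15] R. Pérez-Marco, "Total convergence or general divergence in small divisors," *Comm. Math. Phys.*, vol. 223, 2001.

[16] Y. Lan and I. Mezić, "Linearization in the large of nonlinear systems and Koopman operator spectrum," *Physica D*, vol. 242, 2013.

[17] S.-N. Chow and K. Lu, "Invariant manifolds for flows in Banach spaces," *J. Differential Equations*, vol. 74, 1988.
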